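# When Thresholded Confidence Predicts Out-of-Distribution Performance: A Sharp Criterion and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Average Thresholded Confidence (ATC) estimates a classifier's error on a shifted domain by counting the unlabeled examples whose confidence falls below a threshold fitted on source data. Garg et al. (2022) proved that ATC is consistent for binary linear classifiers with one uniform invariant feature and one spurious feature. We extend this theorem to arbitrary classifiers, $k$ classes, and any number of hidden groups with arbitrary distributions, and we make it an equivalence. Each group has a lower bound on its margins, and $\Gamma$ denotes the sum of the two smallest bounds. ATC at softmax temperature $T$ is consistent on every such problem if and only if $\Gamma>0$ and $T\log(k-1)\le\Gamma$. When $\Gamma\le0$, no method is. We sharpen the finite-sample bound, allow the margin bounds to be violated, and prove a matching minimax lower bound. We also show that calibration can restore consistency and that maximum confidence tolerates higher temperatures than entropy. Finally, in a binary model with no margin, we characterize the noise distributions for which ATC is consistent under every shift of the spurious features.

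## 1 Introduction

A deployed classifier rarely sees the distribution it was validated on, and labels from the new distribution are usually missing. Garg et al. (2022) proposed ATC to estimate the error in this situation. ATC picks a confidence threshold below which there are as many validation points as there are validation errors. It then reports the fraction of target points below that threshold.

Their guarantee (Theorem 1, stated formally in their appendix) concerns a toy model of Nagarajan et al. (2021). Labels are binary and the classifier is linear. One feature is uniform on an interval given the label and separates the classes. A second, binary feature agrees with the label with probability $p$, and only $p$ changes in the target. Let $q\in\{p,1-p\}$ be the source mass of the group on which the classifier errs. With $n$ validation points and failure probability $\delta$, their bound on the estimation error is

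$$\sqrt{\frac{\log(8/\delta)}{nq}}\qquad\text{provided}\qquad n\ge\frac{2\log(4/\delta)}{(1-p)^2}.\tag{1}$$

They leave two questions open: (i) what happens with more than two classes, where calibration affects ATC; and (ii) which broader conditions make ATC consistent.

In this work, we first replace the toy model by a mixture of hidden groups, about which we assume only lower bounds on the margins. Theorem 1 determines exactly when ATC is consistent on all such mixtures. At low temperature, ATC has this property whenever any method does. With three or more classes there is a critical temperature, above which ATC can report zero error for a classifier that is always wrong.

Second, we find the optimal rate. In the toy model, our bound reduces the sample size needed for a rare erring group from order $q^{-2}$ to order $q^{-1}$, and it has the exact asymptotic variance. Theorem 2 shows that, over the general model, no estimator improves on our bounds by more than an absolute constant.

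Finally, we remove the margin in the binary case and let every group make errors. Theorem 3 shows that ATC is then consistent under all spurious shifts exactly when the noise has a geometrically decaying left tail.

## 2 Prior Work

**Predicting accuracy without labels.** The closest work is Garg et al. (2022). We reuse their key observation: ATC transfers when the errors and the points below the threshold lie in a single group. We know of no later extension of their consistency theorem. Maaz et al. (2023) show that ATC depends only on the ordering induced by the score, and that common scores are equivalent for two classes. For more classes they compare scores experimentally. Kivimäki et al. (2025) prove that average confidence is consistent for a model calibrated on the target, an assumption we do not make. Li et al. (2022) and Flühmann et al. (2026) develop class-specific versions of ATC and evaluate them empirically.

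**Temperature and ranking.** Temperature scaling (Guo et al., 2017) can reorder multi-class confidences (Liang et al., 2024; Rabanser & Papernot, 2025). Liang et al. show that at low temperature the ordering approaches that of the gap between the top two logits, and they advocate this gap for selective classification. The elementary comparison (3) between gap and confidence is also known; a form of it appears in arXiv:2506.23492.

**Quantification.** ATC can be viewed as classify-and-count (Forman, 2008) applied to the event of an error. Tasche (2016) analyzes such counts when they are matched to the source prevalence, and finds that they are generally biased under prior probability shift. In the shifts we study, false positives and false negatives change in the same proportion.

## 3 Problem Setup

**Notation.** A fixed classifier maps an input $x$ to logits $z=z(x)\in\mathbb R^k$, where $k\ge2$. The margin of $(x,y)$ is $M=z_y-\max_{j\ne y}z_j$, and $\mathcal E=\{M<0\}$ is the event of an error. We write $P$ and $Q$ for the source and target distributions, and $r=P(\mathcal E)$.

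An estimator of $Q(\mathcal E)$ receives the classifier, $n$ i.i.d. labeled points from $P$, and the marginal of $x$ under $Q$, as in (1). Running ATC on $N$ unlabeled points instead adds at most $\sqrt{\log(2/\delta)/(2N)}$ to its error with probability $1-\delta$, by Hoeffding's inequality.

**The group model.** Fix *floors* $m_1\le m_2\le\dots\le m_G$, where $G\ge2$. An *instance* consists of a classifier and two mixtures

$$P=\sum_g\pi_gP_g,\qquad Q=\sum_g\pi'_gP_g,$$

such that every $\pi_g>0$ and $M\ge m_g$ almost surely under $P_g$. The group $g$ is never observed. We assume $m_1<0$, since otherwise there are no errors. Put

$$\Gamma=m_1+m_2,\qquad \rho_g=\pi'_g/\pi_g,\qquad\bar\rho=\max_g\rho_g .$$

An estimator is *universally consistent* if it converges in probability to $Q(\mathcal E)$ on every instance with these floors.

### 3.1 Accuracy Estimation: An Impossibility Result

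We begin with the floors for which the task cannot be solved. All proofs are in the appendix.

**Proposition 1.** *If $\Gamma\le0$, there are two instances with the same classifier, source distribution and target marginal whose target errors are $0$ and $1$. Hence no estimator is universally consistent.*

**Example 1 (several spurious features).** Take $k=2$ and $z=(0,\;w_{\rm inv}x_{\rm inv}+\sum_{j=1}^Jw_jx_j)$, where $w_{\rm inv}>0$, $w_j\neq0$ and $x_j=\pm1$. Suppose that $|x_{\rm inv}|\ge\gamma>0$ and that the sign of $x_{\rm inv}$ determines the label. The groups are the $2^J$ patterns of agreement between the $x_j$ and the label, and

$$\Gamma=2\Big(w_{\rm inv}\gamma-\sum_j|w_j|+\min_j|w_j|\Big).$$

The toy model of Garg et al. has $J=1$, so $\Gamma=2w_{\rm inv}\gamma>0$ whatever the spurious weight. For $J\ge2$ we can have $\Gamma<0$. In that case, estimators that see only logits and source labels already fail with a uniform invariant feature (Appendix A).

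## 4 Predicting Accuracy with an Empirical Threshold

Let $z_{(1)}\ge\dots\ge z_{(k)}$ be the sorted logits and $f=\operatorname{softmax}(z/T)$. ATC with maximum confidence at temperature $T>0$ is unchanged if we use the increasing transform

$$s_T=T\log\frac{\max_jf_j}{1-\max_jf_j}=-T\log\sum_{j\ge2}e^{-(z_{(1)}-z_{(j)})/T}.\tag{2}$$

We include the limit $s_0=z_{(1)}-z_{(2)}$ as temperature zero. Comparing the sum with its largest term gives

$$s_0-T\log(k-1)\le s_T\le s_0 .\tag{3}$$

The upper bound is strict if $k\ge3$ and $T>0$.

To break ties, give each point an independent uniform variable $\omega$ and order points lexicographically by (score, $\omega$). A *lower set* is a set closed downward in this order. Any two lower sets are nested.

Let $K$ be the number of validation errors. A lower set $\hat F$ is *admissible* if it contains exactly $K$ validation points, and the estimate is

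$$\mathrm{ATC}=Q(\hat F).$$

By default we use the smallest admissible set. It ends at the $K$-th lowest validation point, and is empty if $K=0$.

The accuracy of this fit depends on how well the score ranks the errors. For $u\in[0,1]$, let $F_u$ be a lower set with $P(F_u)=u$. Define

$$D=P(\mathcal E\,\triangle\,F_r)\le2\min\{r,1-r\},\qquad \epsilon_n=\sqrt{\frac{2D\log(2/\delta)}n}+\frac{\log(2/\delta)}n .$$

**Lemma 1.** *For any score, any $P$, any $n\ge1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ every admissible set satisfies $|P(\hat F)-r|\le\epsilon_n$. Moreover, $\sqrt n\,(P(\hat F)-r)$ converges in distribution to $\mathcal N(0,D)$.*

## 5 Investigating ATC on the Group Model

We now state the main result.

**Theorem 1.** *ATC at temperature $T\ge0$ is universally consistent if and only if*

$$\Gamma>0\qquad\text{and}\qquad T\log(k-1)\le\Gamma.\tag{4}$$

*Under (4), the following bounds hold for every $n\ge1$, with probability at least $1-\delta$, simultaneously for all targets.*

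*(a) On every instance,*

$$|\mathrm{ATC}-Q(\mathcal E)|\le\rho_1\epsilon_n .$$

*This remains true if the target replaces the groups $g\ge2$ by arbitrary new distributions that obey their floors.*

*(b) Suppose instead that the floors may be violated, and let $\nu=P(M<m_g)$. For every $Q=\sum_g\pi'_gP_g$ and every admissible set,*

$$|\mathrm{ATC}-Q(\mathcal E)|\le\bar\rho\,(\nu+\epsilon_n).$$

*In case (a), $\sqrt n\,(\mathrm{ATC}-Q(\mathcal E))$ also converges in distribution to $\mathcal N(0,\rho_1^2D)$.*

Condition (4) says that the most confident possible error scores below the least confident possible point outside group 1. It holds at $T=0$ whenever $\Gamma>0$. Together with Proposition 1, this shows that **ATC with the logit gap is universally consistent whenever any estimator is**. ATC needs no knowledge of the groups, the floors, $\nu$ or $D$.

**Comparison on the toy model.** Here $k=2$ and $\Gamma>0$, so (4) always holds. Let $q$ and $q'$ be the source and target masses of the erring group. Appendix C shows that $D=qd$, where $d=\min\{r/q,\,2(1-r/q)\}\le2/3$. Part (a) becomes

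$$|\mathrm{ATC}-Q(\mathcal E)|\le q'\left(\sqrt{\frac{2d\log(2/\delta)}{nq}}+\frac{\log(2/\delta)}{nq}\right).\tag{5}$$

Unlike (1), this has no condition on $n$, and its leading term gains a factor of order $q'\sqrt d$. For example, when $q'$ is comparable to $q$, the leading term is $O(\sqrt{q/n})$ rather than $O(1/\sqrt{nq})$. Other admissible thresholds add only a term of order $1/n$ (Appendix C).

The limit law shows that the coefficient $2d$ cannot be reduced. It also shows that the constant in (1) must be enlarged. At $q'=1$ and $d=2/3$, the limiting failure probability of (1) is $\delta^{3/4+o(1)}$ as $\delta\to0$, which exceeds $\delta$. The proof of (1) drops a factor of two when it adds two deviation bounds.

Part (b) covers invariant features that do not separate the classes, such as Gaussian ones. With one spurious feature, letting $\gamma\downarrow0$ shows that we may take $\nu$ to be the source error of the invariant feature alone, counting ties as errors.

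**Optimality.** Each term in Theorem 1 is necessary, even for estimators that use the raw inputs and know the group weights.

**Theorem 2.** *Assume (4), with two groups, $\pi_1=q\le1/2$ and $\pi_1'=\rho q$. Let $0\le\nu\le D_0\le q$, with $\rho\ge2$ if $\nu>0$. Let $\delta<1/4$, $\ell=\log(1/(4\delta))$ and $nq\ge\ell$. For every estimator, there is an instance with $D\le D_0$, whose floors are violated with source probability at most $\nu$, on which the estimation error is at least*

$$\frac\rho{12}\left(\nu+\sqrt{\frac{D_0\ell}n}+\frac\ell n\right)$$

*with probability at least $\delta$.*

This is a lower bound over the group model. An estimator that is told the parametric form of the toy model can do better there.

**Example 2 (a multi-class toy model).** Let $z=u(x_{\rm inv})+a\,\mathbf e_{x_{\rm sp}}$, where $u$ is any map with margin at least $\gamma>0$, $x_{\rm sp}\in\{1,\dots,k\}$, and $a>\gamma$. The groups $\{x_{\rm sp}\ne y\}$ and $\{x_{\rm sp}=y\}$ have floors $\gamma-a$ and $\gamma+a$. For $k\ge3$, the critical temperature $T^*=\Gamma/\log(k-1)$ is therefore

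$$T^*=\frac{2\gamma}{\log(k-1)},$$

whatever the spurious weight $a$. This value is sharp within the example. For every $T>T^*$ and $\theta\in(0,1)$, Appendix C gives an instance with target error $1$ on which $\mathrm{ATC}\le\theta$ with probability tending to one.

**Choice of score.** A function $\psi$ on the simplex is *strictly Schur-convex* if it is symmetric and $\psi(f)<\psi(f')$ whenever $f'$ majorizes $f$ and is not a permutation of it. Negative entropy and the Euclidean norm are examples. Define

$$f^+=\operatorname{softmax}\big((m_2,0,\dots,0)/T\big),\qquad f^-=(\sigma,1-\sigma,0,\dots,0),\qquad\sigma=\frac1{1+e^{m_1/T}}.$$

**Proposition 2.** *Let $k\ge3$, $\Gamma>0$ and $T>0$, and let $\psi$ be continuous and strictly Schur-convex. ATC with score $\psi(f)$ is universally consistent if and only if $\psi(f^-)\le\psi(f^+)$, and then the bounds of Theorem 1 hold. This condition forces $T<T^*$.*

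Maximum confidence is thus universally consistent on a strictly larger set of temperatures than any of these scores. Within the group model, this supports the recommendation that Maaz et al. (2023) made on empirical grounds.

**Effect of calibration.** Let $\xi=\sum_jf_j(z_y-z_j)$, with $f$ computed at $T^*$, and let $\kappa=\mathbb E_P[\xi\mid g\ge2]$.

**Proposition 3.** *Let $k\ge3$ and $\Gamma>0$. Fit $\hat T\in[0,\infty]$ by minimizing the log loss on a separate source sample of size $n$. Then $\kappa>0$, and if $\pi_1<\kappa/(\kappa+|m_1|)$, we have $\hat T<T^*$ with probability $1-e^{-\Omega(n)}$. In that case ATC at temperature $\hat T$ is consistent for all target weights.*

The failing instances of Example 2 allow $\pi_1$ to be arbitrarily small with $\kappa$ fixed. On those instances, calibration changes ATC from almost maximally biased to consistent.

## 6 Investigating ATC Without a Margin

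Under (4), only one group makes errors. By Proposition 1, allowing errors in several groups requires an assumption on the shape of the distributions. We now identify that assumption for additive binary models.

Let $k=2$ and $M=U+V$, with $U$ and $V$ independent in each domain. The invariant part $U$ has the same distribution function $H$ in both domains, and $H$ is continuous and strictly increasing on $\mathbb R$. The spurious part $V$ may combine any number of features. We assume it has a fixed lower bound, which we absorb into $U$ so that $V\ge0$. Its source and target laws are otherwise arbitrary and need not overlap. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *(a) ATC is consistent for every pair of source and target laws of $V$ if and only if there is $t>0$ such that*

$$H(x)=\varphi\,H(x-t)\qquad\text{for all }x\le t.\tag{6}$$

*(b) Suppose that all difference quotients of $\log H$ on $(-\infty,\lambda^{-1}\log\varphi]$ lie in $[\lambda,\alpha\lambda]$, where $\lambda>0$ and $\alpha\geq1$. Then, for every pair of laws of $V$, the limit in probability $\mathrm{ATC}_\infty$ satisfies*

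$$\varphi^{1/\alpha}-\varphi^{-1/\alpha}\;\le\;\frac{\mathrm{ATC}_\infty}{Q(\mathcal E)}\;\le\;\varphi^{\alpha}-\varphi^{-\alpha}.$$

For example, Laplace noise satisfies (6) whenever the worst possible error $H(0)$ is at most $1/(2\varphi)\approx0.31$. Gaussian noise never satisfies it. Both bounds in (b) equal $1$ at $\alpha=1$, so a nearly exponential tail gives a small relative bias however large the shift.

## 7 Conclusion and Future Work

We gave an exact condition for universal consistency of ATC in a multi-class group model, found the minimax rate in that model, and characterized consistency in an additive binary model without a margin.

Two questions remain. Proposition 3 shows calibration helping by lowering the temperature, whereas calibrating an overconfident network raises it. We do not explain the gains observed in that regime. We also do not know a multi-class analogue of Theorem 3.

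# Appendix

Unless stated otherwise, the instances we construct have inputs in $\mathbb R^k$ and $z(x)=x$. Any group not mentioned sits at $(\max\{m_g,1\},0,\dots,0)$ with label 1.

## A Proofs from Section 3

**Proof of Proposition 1.** Put groups 1 and 2 at the point $(|m_1|,0,\dots,0)$, with labels 2 and 1 respectively. Their margins are $m_1$ and $-m_1\ge m_2$, so both floors hold. Fix any positive source weights. The targets $P_1$ and $P_2$ have the same marginal, and their errors are $1$ and $0$. ∎

**Details for Example 1.** The two smallest floors are $m_1=w_{\rm inv}\gamma-\sum_j|w_j|$ and $m_2=m_1+2\min_j|w_j|$. Suppose $\Gamma<0$. Let the label be uniform, and let $|x_{\rm inv}|$ be uniform on $[\gamma,\gamma-\Gamma/w_{\rm inv}]$, with these two variables and the group mutually independent.

Then $M$ is uniform on $[m_1,-m_2]$ in group 1 and on the reflected interval $[m_2,-m_1]$ in group 2. The second logit is $M$ times an independent uniform sign, so the logits have the same law under $P_1$ and $P_2$. The two error rates sum to one. The first exceeds $1/2$, because the midpoint $(m_1-m_2)/2$ is negative. So no estimator based on logits and source labels is consistent on both targets.

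## B Proofs from Section 4

**Proof of Lemma 1.** Write $S$ for the score. The randomized rank $R(s,\omega)=P(S<s)+\omega P(S=s)$ is nondecreasing in the lexicographic order and uniform under $P$. We can therefore take $F_u=\{R\le u\}$.

Let $C_u$ be the number of validation points in $F_u$. Since lower sets are nested, every admissible $\hat F$ satisfies

$$C_u>K\ \Rightarrow\ P(\hat F)\le u,\qquad C_u<K\ \Rightarrow\ P(\hat F)\ge u.\tag{7}$$

Let $W_i\in\{-1,0,1\}$ be i.i.d. with $\Pr(W_i=1)=a\le D/2$ and $\Pr(W_i=-1)=a+\epsilon_n$. Chernoff's method gives

$$\Pr\Big(\sum_iW_i\ge0\Big)\le\Big(\inf_{\lambda\ge0}\mathbb Ee^{\lambda W_1}\Big)^n=\Big(1-(\sqrt{a+\epsilon_n}-\sqrt a)^2\Big)^n .$$

The difference $\sqrt{a+\epsilon_n}-\sqrt a$ decreases in $a$, and at $a=D/2$ it equals $\sqrt{\log(2/\delta)/n}$. The probability is thus at most $\delta/2$.

Since $P(F_r)=P(\mathcal E)$, both $\mathcal E\setminus F_r$ and $F_r\setminus\mathcal E$ have mass $D/2$. So the bound applies to

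$$W=\mathbf 1_{\mathcal E}-\mathbf 1_{F_{r+\epsilon_n}}\qquad\text{and}\qquad W=\mathbf 1_{F_{r-\epsilon_n}}-\mathbf 1_{\mathcal E}.$$

Hence $C_{r-\epsilon_n}<K<C_{r+\epsilon_n}$ with probability at least $1-\delta$, and (7) gives the first claim. If $r\pm\epsilon_n$ lies outside $[0,1]$, that side of the claim is trivial.

If $D=0$, the limit law follows from the first claim. Otherwise $0<r<1$. Fix $x\in\mathbb R$ and put $u=r+x/\sqrt n$. The summands of $C_u-K$ are bounded, have mean $x/\sqrt n$, and have variance tending to $D$. By Lindeberg's theorem, $(C_u-K)/\sqrt n$ converges to $\mathcal N(x,D)$. With $Z_n=\sqrt n(P(\hat F)-r)$, (7) gives

$$\liminf_n\Pr(Z_n\le x)\ge\Phi(x/\sqrt D)\ge\limsup_n\Pr(Z_n<x).$$

This holds for all $x$, and the normal distribution function $\Phi$ is continuous, so $Z_n$ converges to $\mathcal N(0,D)$. ∎

## C Details on the Group Model

### Proof of Theorem 1

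*Separation.* Assume (4), so that $m_2>|m_1|>0$. Put $\tau=m_2-T\log(k-1)$ and $A=\{s_T<\tau\}$. We claim that, among points obeying their floors,

$$\text{errors lie in group 1 and in }A,\qquad\text{and points of groups }g\ge2\text{ lie outside }A.\tag{8}$$

A point of a group $g\ge2$ is correctly classified and has $s_0=M\ge m_2$. By (3), $s_T\ge\tau$.

An error therefore belongs to group 1. It has $z_y\le z_{(2)}$, so

$$s_T\le s_0\le z_{(1)}-z_y=-M\le|m_1|\le\tau .$$

If $k\ge3$ and $T>0$, the first inequality is strict. Otherwise $\tau=m_2$ and the last one is strict. This proves (8).

*Part (a).* All $K$ validation errors lie in the lower set $A$. So the $K$ lowest validation points lie in $A$, and $\hat F\subseteq A$. By (8), in both domains only group 1 gives mass to $\hat F\cup\mathcal E$, even if the other groups are replaced. Hence

$$\mathrm{ATC}-Q(\mathcal E)=\pi_1'\big(P_1(\hat F)-P_1(\mathcal E)\big)=\rho_1\big(P(\hat F)-r\big).$$

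Lemma 1 gives the bound, the limit law and universal consistency. Its event does not depend on the target.

*Part (b).* Put $b_g=\pi_g(P_g(\hat F)-P_g(\mathcal E))$. Let $B_+$ and $B_-$ be the sums of the positive and negative parts of the $b_g$. On the event of Lemma 1, $|B_+-B_-|\le\epsilon_n$. The lower sets $A$ and $\hat F$ are nested, so there are two cases.

- If $A\subseteq\hat F$, then by (8) every point of $\mathcal E\setminus\hat F$ violates its floor. So $B_-\le P(\mathcal E\setminus\hat F)\le\nu$.
- If $\hat F\subseteq A$, then every point of $\hat F\cup\mathcal E$ outside group 1 violates its floor. So $\sum_{g\ge2}|b_g|\le\nu$. The remaining term $b_1$ contributes to at most one of $B_+$ and $B_-$.

In both cases $\min\{B_+,B_-\}\le\nu$, and therefore $\max\{B_+,B_-\}\le\nu+\epsilon_n$. The claim follows from

$$\mathrm{ATC}-Q(\mathcal E)=\sum_g\rho_gb_g\in[-\bar\rho B_-,\ \bar\rho B_+].$$

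*Necessity.* Proposition 1 covers $\Gamma\le0$. Suppose $T\log(k-1)>\Gamma>0$, and consider the points

$$z^-=(0,|m_1|,-L,\dots,-L),\qquad z^+=(0,-m_2,\dots,-m_2),$$

both with label 1, where $L>0$. Their margins are $m_1$ and $m_2$. We have $s_T(z^+)=m_2-T\log(k-1)<|m_1|$, while $s_T(z^-)\to|m_1|$ as $L\to\infty$. Fix $L$ such that $s_T(z^+)<s_T(z^-)$.

Put group 1 at $z^-$ and group 2 at $z^+$, with $\pi_1<\pi_2$. Then $r=\pi_1$. A lower set that contains any point at $z^-$ contains all of group 2, so its source mass is at least $\pi_2>r$. By Lemma 1, $\hat F$ contains no such point with probability tending to one. On the target $P_1$, ATC then reports $0$ and the error is $1$. ∎

### Details for the examples

**Other admissible thresholds.** Assume (4) and that the floors hold. Every admissible set contains exactly the $K$ lowest validation points, and these all belong to group 1.

Take a lower set $F'$ with $P(F',g\ge2)=\log(1/\delta)/n$. With probability at least $1-\delta$, it contains a validation point outside group 1, which forces $\hat F\subseteq F'$. Then $P(\hat F,g\ge2)\le\log(1/\delta)/n$. If no such $F'$ exists, this inequality is trivial. For a mixture target,

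$$\mathrm{ATC}-Q(\mathcal E)=\rho_1\big(P(\hat F)-r\big)+\sum_{g\ge2}(\rho_g-\rho_1)\pi_gP_g(\hat F).$$

So, with probability at least $1-2\delta$, the error of every admissible set is at most $\rho_1\epsilon_n+\bar\rho\log(1/\delta)/n$. The limit law is unchanged.

**The value of $D$ in the toy model.** Let $b=r/q$ be the error rate of group 1. If $b\in\{0,1\}$, then $D=0$. Otherwise, after rescaling, the margin in group 1 is uniform on $[-b,1-b]$, and the score is $|M|$. By (8), $F_r$ gives no mass to group 2.

If $b\le2/3$, the population threshold is $b/2$, and the correct points below it have conditional mass $b/2$. If $b>2/3$, all correct points of group 1 lie below the threshold, and their conditional mass is $1-b$. Since $D=2P(F_r\setminus\mathcal E)$, we get $D=q\min\{b,2(1-b)\}$.

**Sharpness in Example 2.** Let $T>T^*$ and choose $L$ as in the necessity proof. Given label 1, let

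$$u=\begin{cases}(0,-\gamma,\dots,-\gamma)&\text{with probability }\theta,\\(0,-\gamma,-L,\dots,-L)&\text{otherwise.}\end{cases}$$

Independently, let $x_{\rm sp}=2$ with probability $q$, and $x_{\rm sp}=1$ otherwise. Obtain the other classes by cyclic permutation.

Every point of group 1 is an error, so $r=q$. A fraction $1-\theta$ of group 1 has score $s_T(z^-)$. Group 2 places source mass $\theta(1-q)$ at the lower score $s_T(z^+)$. If $q<\theta(1-q)$, Lemma 1 shows that $\hat F$ excludes the score $s_T(z^-)$ with probability tending to one. On the target $P_1$, we then have $\mathrm{ATC}\le\theta$.

### Proof of Theorem 2

We use the standard two-point bound (Tsybakov, 2009, Chapter 2). Suppose two instances share a classifier and a target marginal, have validation-sample laws $\mu_0$ and $\mu_1$, and have target errors that differ by $2\Delta$. Then every estimator errs by at least $\Delta$ on one of them with probability at least

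$$\tfrac12\int\min(d\mu_0,d\mu_1)\ \ge\ \tfrac14e^{-\mathrm{KL}(\mu_1\|\mu_0)}.$$

All our instances are supported on $x^0=(|m_1|,0,\dots,0)$ and $x^1=(m_2,0,\dots,0)$. The point $x^1$ always has label 1 and obeys both floors. The point $x^0$ has the lower score and obeys the floor of group 1 with either label 1 or label 2. If $x^0$ has source mass $h$ and carries label 2 with probability $\eta$, then $D=2h\eta(1-\eta)$.

*The term $\ell/n$.* Place mass $h=\ell/(2n)\le q/2$ of group 1 at $x^0$, and everything else at $x^1$. Compare $\eta=0$ with $\eta=1$, for both of which $D=0$. The sample laws overlap on the event that $x^0$ is not drawn, which has probability $(1-h)^n\ge e^{-2nh}=4\delta$. Here $\Delta=\rho h/2=\rho\ell/(4n)$.

*The term $\sqrt{D_0\ell/n}$.* If $nD_0<\ell$, this term is smaller than the previous one. Otherwise, use the same construction with $h=D_0$. Compare $\eta=1/2$ with $\eta=1/2+\zeta$, where $\zeta=\frac12\sqrt{\ell/(nD_0)}\le\frac12$. Both instances have $D\le D_0$. Bounding the Bernoulli KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}\le4nD_0\zeta^2=\ell$. So the failure probability is at least $\delta$, with

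$$\Delta=\frac{\rho D_0\zeta}2=\frac\rho4\sqrt{\frac{D_0\ell}n}.$$

*The term $\nu$.* Suppose $\nu>0$. Place source mass $\nu$ from each group at $x^0$, and the rest at $x^1$. In the first instance, the label at $x^0$ is 2 in group 1 and 1 in group 2. In the second, exchange these labels.

Both instances have violation probability $\nu$ and $D=\nu\le D_0$. Their source laws of $(x,y)$ coincide, as do their target marginals. Their target errors are $\rho\nu$ and $\rho_2\nu$, where $\rho_2\le1\le\rho/2$. Thus $\Delta\ge\rho\nu/4$, with failure probability at least $1/2$.

The largest of the three terms is at least a third of their sum, which proves the theorem. ∎

### Proof of Proposition 2

Write $f\prec f'$ if, for every $j$, the $j$ largest entries of $f$ sum to no more than those of $f'$. Consider points that obey their floors.

An error has $s_T\le|m_1|$, so $\max_jf_j\le\sigma$ and $f\prec f^-$. All entries of $f$ are positive and $k\ge3$, so $f$ is not a permutation of $f^-$. Hence $\psi(f)<\psi(f^-)$.

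A point of a group $g\ge2$ has largest probability $f_{(1)}\ge f^+_1$, by (3). Its $j$ largest entries sum to at least

$$f_{(1)}+\frac{j-1}{k-1}\,(1-f_{(1)}).$$

This expression is nondecreasing in $f_{(1)}$, and it is exact for $f^+$. So $f^+\prec f$ and $\psi(f)\ge\psi(f^+)$.

If $\psi(f^-)\le\psi(f^+)$, then (8) holds with $A=\{\psi(f)<\psi(f^+)\}$. The proofs of parts (a) and (b) used no other property of the score.

If $\psi(f^-)>\psi(f^+)$, then by continuity $z^-$ scores above $z^+$ for large $L$, and the necessity argument of Theorem 1 applies.

Finally, if $T\ge T^*$, then $f_1^+\le\sigma$. So $f^+\prec f^-$, and $f^+$ is not a permutation of $f^-$. This gives $\psi(f^+)<\psi(f^-)$. ∎

### Proof of Proposition 3

Outside group 1, we have $z_y-z_j>0$ for all $j\ne y$. So $\xi>0$ there, and $\kappa>0$.

Everywhere, $\xi\ge m_1$. If $v=z_y-z_j>0$, then $f_jv\le ve^{-v/T^*}\le T^*$, so $\xi\le(k-1)T^*$. Also,

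$$\mathbb E_P\,\xi\ge(1-\pi_1)\kappa-\pi_1|m_1|>0.$$

By Hoeffding's inequality, the mean of $\xi$ on the calibration sample is positive with probability $1-e^{-\Omega(n)}$.

As a function of $\beta=1/T$, the log loss $\log\sum_je^{\beta z_j}-\beta z_y$ is convex, and its derivative at $1/T^*$ is $-\xi$. On the event above, every minimizer of the empirical loss in $[0,\infty]$ therefore exceeds $1/T^*$. That is, $\hat T<T^*$.

Now condition on the calibration sample and apply Theorem 1(a). Since $D\le1$, the bound is uniform over $T\le T^*$, which gives consistency. ∎

## D Details on the Model Without a Margin

**Proof of Theorem 3.** For $k=2$, the score is $|M|$ at every temperature. In either domain,

$$\Pr(M<0)=\mathbb E\,H(-V),\qquad\Pr(|M|\le t)=\mathbb E\big[H(t-V)-H(-t-V)\big].\tag{9}$$

The first quantity lies in $(0,1)$. The second is continuous and strictly increasing in $t\ge0$, from $0$ to $1$. So there is a unique $t_P>0$ with $P(|M|\le t_P)=r$. By Lemma 1, the empirical threshold converges to $t_P$ in probability, and $\mathrm{ATC}_\infty=Q(|M|\le t_P)$.

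*Part (a).* Assume (6). For $x\le0$,

$$H(x+t)-H(x-t)=(\varphi-\varphi^{-1})H(x)=H(x).$$

By (9), $\Pr(|M|\le t)=\Pr(M<0)$ for every law of $V$. Hence $t_P=t$ for every source, and ATC is consistent on every target.

Conversely, take the source $V=0$ and put $t=t_P$. Consistency on each constant target $V=-x\ge0$ gives

$$H(x+t)=H(x)+H(x-t)\qquad(x\le0).$$

This is an integrated Cauchy functional equation of the kind studied by Lau & Rao (1982), and we can solve it directly. Fix $x\le t$ and put $h_j=H(x-jt)$. Then $h_j=h_{j+1}+h_{j+2}$ for all $j\ge0$. The sequence $c_j=h_j-\varphi h_{j+1}$ therefore satisfies $c_{j+1}=-\varphi c_j$. It is bounded and $\varphi>1$, so $c_0=0$. This is (6).

*Part (b).* Put $t_1=\lambda^{-1}\log\varphi$. For $x\le0$ and $0\le t\le t_1$, the hypothesis gives

$$2\sinh(\lambda t)\le\frac{H(x+t)-H(x-t)}{H(x)}\le2\sinh(\alpha\lambda t).$$

By (9), the same bounds hold for $\Pr(|M|\le t)/\Pr(M<0)$ under every law of $V$.

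Note that $2\sinh(\log\varphi)=1$. On the source, the lower bound at $t_1$ gives $t_P\le t_1$. The upper bound at $t_P$ then gives $t_P\ge t_1/\alpha$. Applying both bounds on the target at $t_P$ yields

$$2\sinh\!\big(\alpha^{-1}\log\varphi\big)\le\frac{\mathrm{ATC}_\infty}{Q(\mathcal E)}\le2\sinh(\alpha\log\varphi),$$

which is the claim. ∎
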